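# An Algebraic Proof That Sigmoidal Networks Lack Best Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network of fixed size computes a set of functions, and a given target need not have a closest point in that set. Girosi and Poggio (1989) showed this for networks with one hidden layer of logistic units. Existing proofs construct a target by differentiating the sigmoid, and exclude it from the set by analytic continuation. We give a proof that needs neither step: it consists of one inequality and the evaluation of one polynomial. The argument works for any number of units, including one, and on finite grids as well as on domains with interior. We also determine the scope of the theorem. It holds for all network sizes exactly when the compact domain is infinite, and it holds in every norm bounded by a multiple of the maximum norm, although not in every norm.

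## 1 Introduction

Training a network amounts to searching a parametric family of functions for the member closest to a target. It is therefore natural to ask whether a closest member exists. For the perceptron with one hidden layer of $m\ge 2$ logistic units, the main result of Girosi and Poggio (1989, Proposition 4.1) says that it may not.

Their strategy, which we keep, is to find a continuous function that is a limit of networks of the given size without being such a network. The second requirement is the harder one, because all choices of weights must be ruled out at once. This is usually done by continuing the network analytically outside its domain and examining it at infinity or at its complex poles. In this paper we show that finitely many values inside the domain suffice, and that only algebra is needed to compare them.

The paper is organized as follows. Section 2 reviews the earlier proofs and section 3 fixes the setting. Section 4.1 contains the whole of the new proof, section 4.2 carries the construction over to several hidden layers, and section 5 discusses the result. The appendices, on which the proof does not depend, examine the hypotheses. Appendix A shows that some restriction on the domain and on the norm is unavoidable. Appendix B treats arbitrary infinite compact domains, and Appendix C unbounded ones.

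## 2 Earlier proofs rely on analytic continuation

Let $\sigma(s)=(1+e^{-s})^{-1}$, and let $C[U]$ be the space of real continuous functions on $U\subset R^d$. Networks with $m$ hidden units compute the set

$$\sigma^m=\Big\{f\in C[U]\ \Big|\ f(\mathbf x)=\sum_{i=1}^m c_i\,\sigma(\mathbf w_i\cdot\mathbf x+\theta_i),\ \ \mathbf w_i\in R^d,\ c_i,\theta_i\in R\Big\}. \tag{1}$$

Girosi and Poggio (1989) observe that a difference quotient of $\sigma$ is a network with two units, so that $\sigma'$ is a limit of networks. They state without proof that this limit lies outside $\sigma^m$. That step can be supplied in the complex plane, where a sum of sigmoids has only simple poles and $\sigma'$ has double ones. Fernández (2026) uses a pole argument of this kind for the hyperbolic tangent.

The simplest complete proof known to us is that of Petersen, Raslan and Voigtlaender (2021, Theorem 3.3(ii)), extended to Sobolev norms by Mahan, King and Cloninger (2021). It applies to bounded, nonconstant analytic nonlinearities, on compact domains with interior. Difference quotients produce a limit that is analytic and unbounded on $R^d$. Every network is analytic and bounded on $R^d$, so by the identity theorem it cannot agree with this limit on an open set.

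Analytic continuation is not available on a finite domain. There, nonexistence has been shown by separate arguments for particular small networks (Lim, Michałek and Qi, 2022; Gallon, Jentzen and Lindner, 2022).

## 3 The approximation problem

A subset $A$ of a normed space is an *existence set* if, for each $g$ in the space, the infimum

$$\operatorname{dist}(g,A)=\inf_{a\in A}\|g-a\|$$

is attained. If $\operatorname{dist}(g,A)=0$, only $g$ itself can attain it. To prove that $A$ is not an existence set it is thus enough to find $g\notin A$ with $\operatorname{dist}(g,A)=0$.

The original statement leaves the domain and the norm unspecified, and it is false if either is completely arbitrary (Appendix A). Unless otherwise stated, we take $U$ compact and allow any norm on $C[U]$ such that

$$\|f\|\le K\sup_{U}|f| \tag{2}$$

for some constant $K$. This includes the maximum norm, the $L_p$ norms of finite measures with support $U$, and every norm when $U$ is finite. In fact it includes every Borel measurable norm (Appendix A).

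We say that $U$ contains $k$ *equally spaced points* if it contains $\mathbf x_0+t\mathbf h$ for $t=0,\dots,k-1$, with $\mathbf h\ne0$. A set with an interior point, or just containing a segment, has this property for every $k$.

## 4 Networks and exponentials

### 4.1 Networks with one hidden layer have no best approximation to the exponential

**Proposition 4.1** *Let $m\ge1$, and let $U$ contain $2^{m+1}+1$ equally spaced points. Then $\sigma^m$ is not an existence set.*

**Proof.** Put $n=2^m$. Choose an affine function $\ell$ with $\ell(\mathbf x_0+t\mathbf h)=t$, and let $g=e^{\ell}$. For $\epsilon>0$ the single unit $\epsilon^{-1}\sigma(\ell+\log\epsilon)$ equals $g/(1+\epsilon g)$, and

$$0\le g-\frac{g}{1+\epsilon g}\le\epsilon g^2. \tag{3}$$

Hence $\operatorname{dist}(g,\sigma^m)=0$.

Suppose that $g\in\sigma^m$. At the equally spaced points this reads

$$e^t=\sum_{i=1}^m\frac{c_i}{1+b_iq_i^{\,t}},\qquad t=0,\dots,2n,$$

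with $b_i,q_i>0$. The product of the denominators expands as $\sum_{j=1}^nB_jr_j^{\,t}$, with all $B_j,r_j>0$, and a product with one factor omitted consists of some of these same terms. Clearing denominators therefore gives, for certain real $A_j$,

$$\sum_{j=1}^nB_j\,(er_j)^t=\sum_{j=1}^nA_j\,r_j^{\,t},\qquad t=0,\dots,2n.$$

By linearity, every polynomial $p$ of degree at most $2n$ satisfies

$$\sum_{j=1}^nB_j\,p(er_j)=\sum_{j=1}^nA_j\,p(r_j). \tag{4}$$

Take $p(z)=\prod_{j=1}^n(z-r_j)^2$. The right side is zero. On the left no term is negative, and a term with the largest $r_j$ is positive, since $er_j$ then exceeds every root of $p$. This contradiction shows that $g\notin\sigma^m$. □

The ingredients are classical. The logistic curve was introduced as a correction to exponential growth, to which it returns when the ceiling $1/\epsilon$ is removed (Verhulst, 1838). Annihilating a sum of geometric sequences by a polynomial is the device of Prony (1795), and using a square to obtain positivity is familiar from Gaussian quadrature. We have not seen them combined to prove this theorem.

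**Remark:** An output bias only changes the numbers $A_j$. The proof thus covers networks with an output bias, whether their units are logistic or hyperbolic tangents, since $\tanh s=2\sigma(2s)-1$.

### 4.2 The same limit serves for several hidden layers

Girosi and Poggio also assert, without proof, that the result holds for deeper networks. The limit used above can be composed with itself, which removes the need for two units in the last hidden layer in Theorem 3.3(ii) of Petersen et al. (2021). To exclude the target we borrow, in this case, their argument.

**Proposition 4.2** *Let $U$ contain a segment. The functions computed by logistic networks with $L\ge1$ hidden layers of any fixed positive widths, and with a linear output, do not form an existence set.*

**Proof.** Let $\ell$ be affine and nonconstant on the segment. For $\epsilon\ge0$ put $\phi_\epsilon(s)=1/(\epsilon+e^{-s})$ and

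$$f_\epsilon=\phi_\epsilon\circ\dots\circ\phi_\epsilon\circ\ell\qquad(L\text{ copies of }\phi_\epsilon).$$

For $\epsilon>0$ we have $\phi_\epsilon(s)=\epsilon^{-1}\sigma(s+\log\epsilon)$, so $f_\epsilon$ is a network using one unit in each layer. Since $f_\epsilon(\mathbf x)$ is jointly continuous on the compact set $[0,1]\times U$, it tends uniformly to the iterated exponential $f_0$ as $\epsilon\to0$. On the line through the segment, $f_0$ is analytic and unbounded, whereas every network is analytic and bounded. By the identity theorem no network agrees with $f_0$ on the segment. □

## 5 Conclusions

### 5.1 What the proof dispenses with

The proof of Proposition 4.1 invokes no auxiliary theorem. Inequality (3) replaces the convergence of difference quotients. Equation (4) replaces the analyticity of networks, the identity theorem, and the study of poles or of behavior at infinity. Because nothing is continued outside $U$, the same lines also show that for every $m$ there is a finite training set on which the least squares error has no minimizer.

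Like the original proposition, ours concerns the logistic function. The accompanying suggestion of Girosi and Poggio that any nontrivial nonlinearity would do is not correct in general, as Petersen et al. (2021) point out. For rectified linear units, Dereich and Kassing (2023) prove that best approximations to continuous targets do exist in a class of weighted $L_p$ norms.

### 5.2 Open questions

The number of points used in Proposition 4.1 is exponential in $m$, while a network on a line has only $3m$ parameters. We do not know whether a number of points linear in $m$ would suffice for this target. We also do not know an equally elementary argument for several hidden layers, or for domains such as spheres, which we reach only by the heavier methods of Appendix B.

## A The domain and the norm cannot be arbitrary

**Proposition A.1** *If $U$ has $k\le m$ points, then $\sigma^m=C[U]$, which is an existence set.*

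**Proof.** Order the points by a linear function that separates them. The indicators of the $k$ nonempty final segments of this order form a basis of $C[U]$, and each is a limit of steep units. Units close enough to them form a basis too. □

**Proposition A.2** *There is a norm on $C[0,1]$ in which every $\sigma^m$ is an existence set.*

**Proof.** The constant $1$ and the sigmoids $\sigma(wx+\theta)$ with $w>0$ are linearly independent (Sussmann, 1992). To see this, continue a linear relation to the complex plane and pick a sigmoid occurring in it with the largest $w$. Its pole at $(i\pi-\theta)/w$ is shared by no other term, which is impossible.

Extend this family to an algebraic basis of $C[0,1]$, and take the inner product in which that basis is orthonormal. Given $g$, let $V$ be the span of $1$ and of the finitely many basis elements occurring in $g$, and let $P$ be the orthogonal projection onto $V$. Form the finite list consisting of $1$ and of $s$ and $1-s$ for each basis sigmoid $s\in V$. Let $A$ be the union of the subspaces spanned by at most $m$ members of the list.

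Since $\sigma(-u)=1-\sigma(u)$ and $1=2\sigma(0)$, each member of the list is a multiple of a unit, and $P$ sends each unit to a multiple of a member of the list. Thus $P(\sigma^m)\subset A\subset\sigma^m$. Being a finite union of finite dimensional subspaces, $A$ has a point closest to $g$. This point is also closest in $\sigma^m$, because $\|g-Pf\|\le\|g-f\|$ for every $f$. □

**Remark:** Let $U$ be compact and give $C[U]$ the topology of uniform convergence. Every norm that is a Borel function for this topology satisfies (2). Indeed, by Baire's theorem one of its balls $B$ about the origin is not meager. For a nonmeager Borel set $B$ in a Banach space, $B-B$ is a neighborhood of the origin (Pettis, 1950), and this gives (2).

## B The theorem holds on every infinite compact domain

Together with Proposition A.1, the next result shows that a compact domain satisfies the theorem for all $m$ if and only if it is infinite. We use two standard facts of analytic geometry.

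1. The common zero set of any family of entire functions on $\mathbb C^d$ is locally the common zero set of finitely many holomorphic functions (Chirka, 1989).
2. If $Z\subset R^d$ is locally the common zero set of finitely many real analytic functions and has a nonisolated point, then there is a nonconstant real analytic curve $\gamma:(0,1)\to Z$. This is a case of the curve selection lemma (Łojasiewicz, 1965).

The third step of the proof is a standard argument of differential algebra (compare Ax, 1971).

**Proposition B.1** *If $U$ is compact and infinite, then $\sigma^m$ is not an existence set for any $m\ge1$.*

**Proof.** By (3), it suffices to find $\mathbf v$ such that $e^{\mathbf v\cdot\mathbf x}\notin\sigma^m$.

*A curve.* Consider all finite real sums $\sum_ka_ke^{\mathbf u_k\cdot\mathbf x}$ that vanish on $U$. Their common zero set in $R^d$ contains $U$, so it has a nonisolated point. By facts 1 and 2 it contains a nonconstant analytic curve $\gamma$. We may assume that the coordinate $\gamma_1$ is nonconstant. Write $E_{\mathbf u}=e^{\mathbf u\cdot\gamma}$.

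*The choice of $\mathbf v$.* Within the field of quotients of real analytic functions on $(0,1)$, let $F$ be the subfield generated over $R$ by the derivatives of all orders of the coordinates of $\gamma$. It is closed under differentiation, and its transcendence degree over $R$ is at most countable. Let $H$ be the additive group $\{\mathbf u\in R^d\mid E_{\mathbf u}\in F\}$.

Distinct exponentials $e^{\mu s}$ are linearly independent on the interval traced by $\gamma_1$. Hence the functions $e^{\lambda\gamma_1}$, with $\lambda$ ranging over a basis of $R$ over the rationals, are algebraically independent over $R$. There are uncountably many of them, so one, say $E_{\mathbf v}$, is transcendental over $F$. In particular no positive integer multiple of $\mathbf v$ lies in $H$.

*Independence.* Functions $E_{\mathbf u_k}$ taken from distinct cosets of $H$ are linearly independent over $F$. Otherwise take a shortest relation $\sum_ky_k=0$, where $y_k=a_kE_{\mathbf u_k}$ and $0\ne a_k\in F$. It has at least two terms, and each $\rho_k=y_k'/y_k$ belongs to $F$. Differentiating and subtracting $\rho_1$ times the relation gives the shorter relation $\sum_{k\ge2}(\rho_k-\rho_1)y_k=0$. Hence $\rho_2=\rho_1$, so $y_2/y_1$ is constant and $\mathbf u_2-\mathbf u_1\in H$, a contradiction. Consequently, a real linear relation among the $E_{\mathbf u}$ holds separately on each coset of $H$.

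*Positivity.* If $e^{\mathbf v\cdot\mathbf x}\in\sigma^m$, clearing denominators as in section 4.1 gives

$$\sum_jB_j\,e^{(\mathbf u_j+\mathbf v)\cdot\mathbf x}=\sum_jA_j\,e^{\mathbf u_j\cdot\mathbf x},\qquad B_j>0,$$

on $U$, and therefore along $\gamma$. The terms on the left are positive and cannot cancel, so each coset $\mathbf u_j+\mathbf v+H$ contains some $\mathbf u_k$. Translation by $\mathbf v$ thus maps a nonempty finite set of cosets into itself. This forces a positive integer multiple of $\mathbf v$ into $H$, contrary to the choice of $\mathbf v$. □

## C Unbounded domains

On an unbounded domain the supremum norm is defined only for bounded functions, and the exponential may not be an admissible target. With two units the method of section 4.1 applies to a bounded one.

**Proposition C.1** *Let $m\ge2$, and let $U$ be any subset of $R^d$ containing $6\cdot2^m$ equally spaced points. In the space of bounded continuous functions on $U$, with any norm satisfying (2), $\sigma^m$ is not an existence set.*

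**Proof.** Keep the notation of section 4.1, and let $g=\ell\,\sigma'(\ell)=\ell e^{\ell}/(1+e^{\ell})^2$, which is bounded. For $\delta>0$, Taylor's formula applied to $\lambda\mapsto\sigma(\lambda\ell)$ at $\lambda=1$ gives

$$\Big|\frac{\sigma((1+\delta)\ell)-\sigma(\ell)}{\delta}-g\Big|\le\frac\delta2\,\sup_{s\in R}s^2|\sigma''(s)|.$$

The supremum is finite, so $\operatorname{dist}(g,\sigma^m)=0$. If $g\in\sigma^m$, clearing denominators gives

$$\sum_jB_j\,t\,(er_j)^t=(1+e^t)^2\sum_jA_j\,r_j^{\,t},\qquad t=0,\dots,6n-1.$$

Hence, for every polynomial $p$ of degree less than $6n$,

$$\sum_jB_j\,er_j\,p'(er_j)=\sum_jA_j\big[p(r_j)+2p(er_j)+p(e^2r_j)\big].$$

Let $T$ be the set of all the numbers $r_j,\ er_j,\ e^2r_j$, let $\rho=er_1$, and take $p(z)=(z-\rho)\prod_{r\in T\setminus\{\rho\}}(z-r)^2$. The right side is zero. The left side is positive, because $p'(\rho)>0$ and $p'$ vanishes on the rest of $T$. □
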